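\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Round Complexity of Distributed Min-Max Training\\ with Quantized Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training of generative adversarial networks is limited by communication, which motivates quantizing the gradients. Chen, Yang, Shen and Pang analyzed a quantized optimistic method for pseudomonotone problems, but their bound has an error floor and assumes bounded gradients. We determine how many rounds this problem requires. Suppose that $M$ workers use mini-batches of size $B$, with a $\delta$-approximate compressor on the uplink and a $\delta'$-approximate compressor on the downlink. Let $K=LR/\epsilon$ and $\nu=\sigma^2/(B\epsilon^2)$, where $L$ is the Lipschitz constant, $R$ the distance to a solution and $\sigma^2$ the variance. Under the Minty condition and for arbitrary such compressors, we find an $\epsilon$-stationary point in
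\[
O\Big(K^2\min\Big\{1+\nu,\ \frac1{\delta'}+\frac{\nu}{M}+\sqrt{\frac{\nu}{\delta M}}\Big\}\Big)
\]
rounds. In high dimension, we prove a matching lower bound for all interactive protocols whose messages have $\delta d$ and $\delta'd$ bits. The bounds agree up to an absolute constant under the Minty condition, and up to a factor $\log^2K$ for pseudomonotone operators.
\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs)~\cite{gan} are trained by solving a non-convex non-concave game. Optimistic updates are used to keep the iterates from cycling~\cite{daskalakis,gidel}. For large models the gradients are computed by many workers, and they are quantized to save bandwidth. It is therefore important to know how much of the benefit of additional workers survives quantization.

Chen, Yang, Shen and Pang~\cite{dqgan} addressed this question with DQGAN, which combines optimistic mirror descent (OMD) with error feedback. For an $L$-Lipschitz pseudomonotone operator of norm at most $G$, their Theorem~3 bounds the mean squared norm of the aggregated gradient over $T$ rounds by
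\begin{equation}\label{eq:old}
O\Big(\frac{R^2}{\eta^2T}+\frac{\sigma^2}{BM}+\frac{L^2(G^2+\sigma^2/B)}{\delta^2BM}\Big),\qquad \eta\le\min\Big\{\frac1{\sqrt{BM}},\frac1{6\sqrt2L}\Big\}.
\end{equation}
Only the first term decreases with $T$. Accuracy $\epsilon$ thus requires $BM=\Omega(\epsilon^{-2})$, and the step-size restriction then forces $T=\Omega(\epsilon^{-4})$ in~\eqref{eq:old}. Later work on compressed variational inequalities treats exact or finite-sum operators~\cite{masha}, or monotone operators with unbiased quantization~\cite{qgenx}. To our knowledge, the optimal rate in the setting of~\cite{dqgan} has remained unknown.

In this paper, we show that the rate is $K^2\Psi$, where
\begin{equation}\label{eq:psi}
K=\frac{LR}{\epsilon},\qquad \nu=\frac{\sigma^2}{B\epsilon^2},\qquad
\Psi=\min\Big\{1+\nu,\ \frac1{\delta'}+\frac{\nu}{M}+\sqrt{\frac{\nu}{\delta M}}\Big\}.
\end{equation}
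The setting of~\cite{dqgan} has an uncompressed downlink, so there $\delta'=1$. Our contributions are the following.
\begin{itemize}
\item We give a method that needs $O(K^2\Psi)$ rounds for every $M$, every $B$ and every pair of approximate compressors. It does not require bounded gradients, and the Minty condition replaces pseudomonotonicity. With the $M=\Theta(\epsilon^{-2})$ workers of~\cite{dqgan}, it takes $O(\delta^{-1/2}\epsilon^{-2})$ rounds. A variant for heterogeneous data improves the Minty bound of~\cite{masha} for contractive compressors.
\item We prove that $\Omega(K^2\Psi)$ rounds are necessary in high dimension under the Minty condition, and $\Omega(K^2\Psi/\log^2K)$ for bounded pseudomonotone operators. Only the number of samples and the length of the messages are restricted. Adaptive codes, shared randomness and local steps are all allowed.
\item We locate the end of linear speedup. For Minty problems with $\delta'=1$ and $\delta\nu\ge1$, the best possible speedup over one worker is $\Theta(\min\{M,\sqrt{\delta\nu M},\nu\})$. It is linear up to $M\asymp\delta\nu$, grows like $\sqrt M$ up to $M\asymp\nu/\delta$, and then saturates.
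\end{itemize}

Section~\ref{sec:related} fixes the model and reviews earlier work. Section~\ref{sec:method} presents the method and its rate, Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Notations and Related Work}\label{sec:related}

Norms are Euclidean, $s_+=\max\{s,0\}$, and logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between statements. We assume $K\ge1$ and $\delta,\delta'\in(0,1]$.

\subsection{Generative Adversarial Networks}

Let the generator and the discriminator have parameters $\theta,\phi$ and losses $\mathcal L_G,\mathcal L_D$. Following~\cite{gidel,dqgan}, we write $\w=(\theta,\phi)\in\R^d$ and $F(\w)=(\nabla_\theta\mathcal L_G,\nabla_\phi\mathcal L_D)$. As in~\cite{dqgan}, all assumptions concern the operator $F:\R^d\to\R^d$, and we allow every operator that satisfies them. A point is \emph{$\epsilon$-stationary} if $\|F(\w)\|\le\epsilon$. The operator is \emph{pseudomonotone} if
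\[
\ip{F(\w')}{\w-\w'}\ge0\quad\Longrightarrow\quad\ip{F(\w)}{\w-\w'}\ge0 .
\]

\subsection{Optimistic Mirror Descent}

The optimistic update goes back to Popov~\cite{popov}. Starting from $\g_0=0$, it reads
\begin{equation}\label{eq:omd}
\w_{k-\frac12}=\w_{k-1}-\eta\g_{k-1},\qquad \w_k=\w_{k-1}-\eta\g_k,
\end{equation}
where $\g_k$ estimates $F(\w_{k-\frac12})$. On one machine, extragradient-type methods solve pseudomonotone problems with $O(\epsilon^{-2})$ exact evaluations~\cite{danglan}, or about $\epsilon^{-4}$ stochastic ones~\cite{iusem}. Our Lemma~\ref{lem:omd} is a version of this standard analysis.

\subsection{Distributed Training}

We use the parameter server model. In one \emph{round}, each worker chooses $B$ points and obtains one stochastic gradient at each. Each worker then sends a message to the server, and the server sends a message to each worker. A real number can encode a whole vector, so a lower bound for general algorithms has to count bits.

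\begin{defn}\label{def:protocol}
A $(\delta,\delta')$-protocol uses an uplink alphabet of size at most $2^{\delta d}$ and a downlink alphabet of size at most $2^{\delta'd}$. The queries and messages of a node are arbitrary measurable functions of a shared random seed and of everything the node has observed. The server may send different messages to different workers. The output is any measurable function of the seed and the observations of all nodes.
\end{defn}

For smooth non-convex \emph{minimization}, an expression of the same shape as $\Psi$ was found by Tyurin, Pozzi, Ilin and Richt\'arik~\cite{shadowheart} and by Tyurin~\cite{tyurin}. These are the closest results to ours. Their upper bounds use unbiased compressors and the decrease of an objective function. Their lower bounds concern zero-respecting algorithms with random sparsification, and the bidirectional bound in~\cite{tyurin} loses logarithmic factors. They do not address the Minty or pseudomonotone classes.

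Lower bounds for arbitrary protocols are known for distributed mean estimation~\cite{braverman,barnes}, and Kim~\cite{kim} applies such bounds to bit-constrained stochastic optimization. To obtain the product $K^2\Psi$, we have to force a protocol to solve about $K^2$ estimation problems one after another.

\subsection{Quantization}

\begin{defn}
A possibly random map $Q$ is a $\delta$-approximate compressor if $\E\|Q(\bv)-\bv\|^2\le1-\delta$ for every unit vector $\bv$. Different calls use independent randomness.
\end{defn}

This is the condition of~\cite{karimireddy,dqgan}, required only in expectation and only on the unit sphere. For example, top-$k$ sparsification has $\delta=k/d$.

For such compressors and exact Minty operators, MASHA2~\cite{masha} needs $O(K^2/(p(\delta\delta')^2))$ iterations, where $p$ is the probability that an iteration contains an uncompressed exchange. It allows heterogeneous workers. Q-GenX~\cite{qgenx} allows stochastic gradients, but assumes monotonicity and unbiased quantization, and bounds a gap function.

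\section{The Proposed Method}\label{sec:method}

\subsection{Block-Quantized OMD}

Algorithm~\ref{alg} differs from DQGAN in three ways. First, all workers extrapolate to the same point, so the guarantee concerns $F$ at a single point. Second, each worker averages its samples over $t$ rounds and then sends $t$ independent codes of the average, a schedule taken from~\cite{shadowheart}. Third, compression errors are compensated inside an unbiased code, described in Section~\ref{sec:code}.

Our main result uses $\beta=0$. The choice $\beta=1$ adds the gradient memory of~\cite{diana} and is needed only for heterogeneous data.

\begin{algorithm}[h]
\caption{Block-Quantized OMD ($3nt$ rounds)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE step-size $\eta$, integers $n,t$, resolution $\Delta>0$, switch $\beta\in\{0,1\}$, a $\delta$-approximate compressor $Q$ and a $\delta'$-approximate compressor $Q'$
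\STATE All nodes know $\w_0$ and $\g_0=0$. Worker $m$ and the server know $\bh_0^{(m)}$ (zero by default).
\FOR{$k=1,\dots,n$}
\STATE Every worker sets $\w_{k-\frac12}=\w_{k-1}-\eta\g_{k-1}$.
\STATE ($t$ rounds) Worker $m$ computes the average $\bv_k^{(m)}$ of $tB$ stochastic gradients at $\w_{k-\frac12}$.
\STATE ($t$ rounds) Worker $m$ sends $t$ independent $Q$-codes of $\bv_k^{(m)}-\beta\bh_{k-1}^{(m)}$. Both ends set $\bh_k^{(m)}$ to $\beta\bh_{k-1}^{(m)}$ plus the average of the decoded vectors.
\STATE ($t$ rounds) The server broadcasts $t$ independent $Q'$-codes of $\bq_k=\frac1M\sum_m\bh_k^{(m)}$. Let $\g_k$ be the average of the decoded vectors.
\STATE Every worker sets $\w_k=\w_{k-1}-\eta\g_k$.
\ENDFOR
\STATE Return $\hat\w=\w_{k-\frac12}$ for a uniformly random $k\in\{1,\dots,n\}$.
\end{algorithmic}
\end{algorithm}

When communication is very slow it is better to avoid it. In the \emph{local version} of the algorithm, worker~1 runs~\eqref{eq:omd} alone with $\g_k=\bv_k^{(1)}$.

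\subsection{Coding Strategy}\label{sec:code}

To encode $\bv$, put $\be_0=\bv$. For $i\ge0$, let $\bs_i$ be the unit vector in the direction of $Q(\be_i/\|\be_i\|)$, with $\bs_i=0$ if $\be_i$ or this output is zero. Set
\[
\alpha_i=\ip{\be_i}{\bs_i},\qquad \be_{i+1}=\be_i-\alpha_i\bs_i .
\]
Independently, draw $I$ with $\Pr(I=i)=p_i=\frac\delta2(1-\frac\delta2)^i$. Round $\alpha_I/(p_I\Delta)$ without bias to one of the two neighboring integers, and call the result $\iota$. The \emph{$Q$-code} of $\bv$ consists of $\iota$ and the output of $Q$ at step $I$. It is decoded as $\mathcal C(\bv)=\Delta\iota\bs_I$.

A message is thus one compressor output and one integer. Only steps $0,\dots,I$ have to be computed, which takes $2/\delta$ local calls to $Q$ on average. The code combines repeated compression of the error~\cite{neolithic}, the matching pursuit coefficient~\cite{mallat}, and random selection of one term of a telescoping sum~\cite{rhee}. The last idea was used to remove compression bias in~\cite{mlmc}.

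\begin{thm}\label{thm:code}
For every $\delta$-approximate compressor and every $\bv$,
\[
\E\,\mathcal C(\bv)=\bv,\qquad \E\|\mathcal C(\bv)\|^2\le\frac4\delta\|\bv\|^2+\frac{\Delta^2}4 .
\]
\end{thm}

A standard covering argument connects compressors with the bit budgets of Definition~\ref{def:protocol}.

\begin{thm}\label{thm:net}
There is a deterministic $(\delta/12)$-approximate compressor whose output on unit vectors can be written with $0.6\,\delta d+\log_2d+4$ bits.
\end{thm}

\subsection{Convergence Analysis}

\begin{ass}[Lipschitz Continuity]\label{a1}
$\|F(\w)-F(\w')\|\le L\|\w-\w'\|$ for all $\w,\w'$.
\end{ass}
\begin{ass}[Unbiased Samples with Bounded Variance]\label{a2}
Every query uses a fresh independent sample $\xi$, with $\E F(\w;\xi)=F(\w)$ and $\E\|F(\w;\xi)-F(\w)\|^2\le\sigma^2$.
\end{ass}
\begin{ass}[Minty Condition]\label{a3}
There is $\w^*$ with $\|\w_0-\w^*\|\le R$ and $\ip{F(\w)}{\w-\w^*}\ge0$ for all $\w$.
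\end{ass}

Every zero of a pseudomonotone operator satisfies the last inequality, so these assumptions are weaker than those of~\cite{dqgan}. The following lemma shows that OMD tolerates noise proportional to the size of its updates.

\begin{lem}\label{lem:omd}
Let Assumptions~\ref{a1} and~\ref{a3} hold. Run~\eqref{eq:omd} with $\eta=1/(6L)$, where $\g_k$ is square integrable and has conditional mean $F_k=F(\w_{k-\frac12})$ given the past. Put $\mathcal G=\sum_{k=1}^n\E\|\g_k\|^2$ and $\mathcal V=\sum_{k=1}^n\E\|\g_k-F_k\|^2$. If $\mathcal V\le\mathcal G/12+S$, then
\[
\sum_{k=1}^n\E\|F_k\|^2\le\mathcal G\le148L^2R^2+12S .
\]
\end{lem}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold. With $\beta=0$, $\eta=1/(6L)$ and $t\ge100\max\{1/\delta',1/(\delta M)\}$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\E\|F(\hat\w)\|^2\le\frac{148L^2R^2}{n}+\frac{12\sigma^2}{BMt}+\frac{48\sigma^2}{\delta BMt^2}+\frac{\Delta^2}{16}.
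\end{equation}
For every budget of $T\ge1$ rounds, the parameters can be chosen so that
\begin{equation}\label{eq:rate}
\E\|F(\hat\w)\|^2\le C\bigg[\frac{LR\sigma}{\sqrt{BMT}}+\Big(\frac{L^2R^2\sigma}{T\sqrt{\delta BM}}\Big)^{2/3}+\frac{L^2R^2}{T}\Big(\frac1{\delta'}+\frac1{\delta M}\Big)\bigg].
\end{equation}
The better of Algorithm~\ref{alg} and its local version attains $\E\|F(\hat\w)\|^2\le\epsilon^2/4$ in $O(K^2\Psi)$ rounds.
\end{thm}

In contrast with~\eqref{eq:old}, the bound~\eqref{eq:rate} tends to zero for fixed $B$ and $M$. Its leading term does not depend on the compressors, and every term that contains $\delta$ decreases with $M$. The method also extends to workers with different data.

\begin{thm}\label{thm:hetero}
Let $F=\frac1M\sum_mF^{(m)}$ satisfy Assumption~\ref{a3}, and let $\frac1M\sum_m\|F^{(m)}(\w)-F^{(m)}(\w')\|^2\le L^2\|\w-\w'\|^2$. Suppose that worker $m$ samples $F^{(m)}$ as in Assumption~\ref{a2}. With $\beta=1$, $\eta=1/(6L)$ and $t\ge100\max\{1/\delta,1/\delta'\}$,
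\[
\E\|F(\hat\w)\|^2\le\frac{148L^2R^2+2Z_0/M}{n}+\frac{14\sigma^2}{BMt}+\frac{\Delta^2}{15},\qquad Z_0=\frac1M\sum_m\|\bh_0^{(m)}-F^{(m)}(\w_0)\|^2 .
\]
\end{thm}

This gives $O\big((K^2+Z_0/(M\epsilon^2))(1/\delta+1/\delta'+\nu/M)\big)$ rounds. MASHA2 uses exact operators and begins by exchanging the vectors $F^{(m)}(\w_0)$, which corresponds to $\nu=Z_0=0$. In that setting we replace its factor $1/(p(\delta\delta')^2)$ by $1/\delta+1/\delta'$, with no further uncompressed exchange.

\section{Lower Bound}\label{sec:lower}

The hard operator hides orthonormal vectors $u_1,\dots,u_N$, as in the chain constructions of~\cite{carmon,arjevani}. In those chains, $u_{j+1}$ is revealed once $\ip{x}{u_j}$ is large. This is not enough here, because a long query vector achieves it with only a weak estimate of $u_j$. We therefore block progress outside a thin tube, an idea reminiscent of the lower bounds for Brouwer fixed points~\cite{hpv}. The main difficulty is to do this while keeping the Minty condition or pseudomonotonicity.

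Let $H_j$ be the orthogonal complement of $u_1,\dots,u_{j-1}$, and let $\Pi_H$ be the projection onto a subspace $H$. A point $x$ \emph{hits} a unit vector $u\in H$ if $|\ip xu|>\frac14\|\Pi_Hx\|$. For $u_j$ we always take $H=H_j$. We measure the dependence of a field $f(x;u)$ on $u$ by the conditions
\begin{equation}\label{eq:dep}
\begin{aligned}
\|f(x;u)-f(x;u')\|&\le\min\{\lambda,\Gamma\|u-u'\|\}&&\text{for all }x,u,u',\\
\|f(x;u)-f(x;u')\|&\le\lambda\|u-u'\|&&\text{whenever }\ip xu=\ip x{u'} .
\end{aligned}
\end{equation}

\begin{lem}[Hard operators]\label{lem:chain}
Let $2\le N\le d-2$. There are two constructions, \textup{(G)} with $\Lambda=C$ and \textup{(P)} with $\Lambda=C\log N$, of fields $V_j,p_j:\R^d\to\R^d$ for $1\le j\le N$. These fields depend only on $N$ and $u_1,\dots,u_j$, satisfy $\|p_j\|\le1$, and have the following properties.
\begin{enumerate}
\item[(i)] $V_N$ is $\Lambda$-Lipschitz, and $\ip{V_N(x)}{x-x^*}\ge0$ for all $x$, where $x^*=2\sum_{k\le N}u_k$. In \textup{(G)} it is a gradient field of norm at most $C\sqrt N$. In \textup{(P)} it is pseudomonotone of norm at most $1$.
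\item[(ii)] If $x$ does not hit $u_j$, then $\|V_j(x)\|\ge2/5$. If also $|\ip{p_j(x)}{u_i}|\le1/(4N)$ for all $i>j$, then $V_N(x)=V_j(x)$.
\item[(iii)] As a function of the unit vector $u=u_j\in H_j$, the field $V_j$ satisfies~\eqref{eq:dep} with an absolute constant $\lambda\ge1$ and $\Gamma=CN\Lambda$.
\end{enumerate}
\end{lem}

The next lemma shows that each hidden vector costs $\Omega(\Psi)$ rounds. Its proof adapts the Fisher information argument of Barnes, Han and \"Ozg\"ur~\cite{barnes} to adaptive queries, and passes to mutual information through a logarithmic Sobolev inequality, as in~\cite{aras}. Put
\[
\Psi_0=\min\Big\{\nu,\ \max\Big\{\frac1{\delta'},\frac\nu M,\sqrt{\frac{\nu}{\delta M}}\Big\}\Big\},\qquad\text{so that}\qquad\Psi_0\le\Psi\le3(1+\Psi_0).
\]

\begin{lem}[One hidden vector]\label{lem:hidden}
For every $\lambda\ge1$ there are $c_0\in(0,1)$ and $C_0$ with the following property. Let $u$ be uniform on the unit sphere of a subspace $H$ of dimension at least $d/2+1$, and let $f$ be measurable and satisfy~\eqref{eq:dep}. Run a $(\delta,\delta')$-protocol in which each query $x$ is answered by $f(x;u)$ plus independent $\mathcal N(0,\varsigma^2I_d)$ noise, where $\varsigma^2=B\nu/(9d)$. Let $t=\lfloor c_0\Psi_0\rfloor$, and suppose that $\delta d\ge\Gamma^2$ and $d\ge C_0\log(2MB(t+1))$. Then, with probability at least $1/2$, no query of the first $t+1$ rounds hits $u$. If $\delta'=1$, this also holds with unrestricted downlink messages.
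\end{lem}

\begin{thm}\label{thm:lower}
Let $K\ge C$ and $d\ge CK^4\big(1/\delta+\log(KMB\Psi)\big)$. Consider any $(\delta,\delta')$-protocol with $T$ rounds. In each case below, there is an instance satisfying Assumptions~\ref{a1}--\ref{a3}, with additive Gaussian noise, on which
\[
\Pr\big(\|F(\hat\w)\|\ge\tfrac65\epsilon\big)\ge\tfrac34,\qquad\text{and hence}\qquad\E\|F(\hat\w)\|^2>\epsilon^2 .
\]
\begin{enumerate}
\item[(G)] $T\le cK^2\Psi$. Here $F$ can be taken to be the gradient of a loss, with $\|F\|\le CLR$.
\item[(P)] $T\le cK^2\Psi/\log^2K$. Here $F$ can be taken to be pseudomonotone, with $\|F\|\le3\epsilon$.
\end{enumerate}
For $\delta'=1$, the statement also holds with unrestricted downlink messages.
\end{thm}

The instance in (G) is the operator of a game in which only the generator acts. The instance in (P) satisfies Assumptions~1--3 of~\cite{dqgan}, including boundedness. Combining the upper and lower bounds gives the round complexity.

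\begin{cor}\label{cor}
Let $T^*$ be the least number of rounds in which some $(\delta,\delta')$-protocol finds an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions~\ref{a1}--\ref{a3}. Define $T^*_{\rm pm}$ in the same way for the pseudomonotone instances. If $K$ and $d$ are as in Theorem~\ref{thm:lower} and $\min\{\delta,\delta'\}d\ge C\log(dKM(2+\nu))$, then
\[
cK^2\Psi\le T^*\le CK^2\Psi,\qquad \frac{cK^2\Psi}{\log^2K}\le T^*_{\rm pm}\le CK^2\Psi .
\]
\end{cor}

\section{Conclusion}\label{sec:conclusion}

We have determined the round complexity of quantized distributed min-max training under the Minty condition, jointly in the accuracy, the noise, the number of workers and the two bandwidths. An optimistic method attains it with any approximate compressors, and no other coding scheme improves it by more than a constant.

Some questions remain. A factor $\log^2K$ separates our bounds for pseudomonotone operators. The lower bound requires the dimension to be polynomially large. Our method is synchronous and uses the problem parameters to choose its block length, and we have not tested it experimentally.

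\appendix

\section{Proofs of Theorem~\ref{thm:code} and Theorem~\ref{thm:net}}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $\rho_i=\E\|\be_i\|^2$. Among all multiples of the compressor output, $\alpha_i\bs_i$ is the closest to $\be_i$. Hence $\rho_{i+1}\le(1-\delta)\rho_i$ and $\E\alpha_i^2=\rho_i-\rho_{i+1}$. It follows that $\E\,\mathcal C(\bv)=\sum_i\E(\be_i-\be_{i+1})=\bv$, and the series converges absolutely. Summation by parts gives
\[
\sum_{i\ge0}\frac{\E\alpha_i^2}{p_i}=\frac2\delta\Big(\rho_0+\frac\delta2\sum_{i\ge1}\frac{\rho_i}{(1-\delta/2)^i}\Big)\le\frac2\delta\big(\rho_0+(1-\delta)\rho_0\big)\le\frac4\delta\|\bv\|^2 .
\]
Rounding adds at most $\Delta^2/4$ to the second moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $k=\lceil\delta d/4\rceil$. Split the coordinates into $\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. In each block, fix a $\frac12$-net of the unit sphere with at most $5^k$ points. A unit vector $\bv$ has a block of norm at least $\sqrt{k/(2d)}$. The net point $\bs$ nearest to the direction of that block satisfies
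\[
\ip{\bv}{\bs}\ge\tfrac78\sqrt{k/(2d)}\ge\sqrt{k/(3d)} .
\]
Put $Q(\bv)=\sqrt{k/(3d)}\,\bs$. Then $\|Q(\bv)-\bv\|^2\le1-k/(3d)\le1-\delta/12$, and $Q$ takes at most $d5^k$ values.
\end{proof}

\section{Proofs of the Convergence Results}

\subsection{Proof of Lemma~\ref{lem:omd}}

Assumption~\ref{a3} at $\w^*-sF(\w^*)$ with $s\downarrow0$ gives $F(\w^*)=0$, so $\|F_1\|\le LR$. For the analysis, append one exact step $\g_{n+1}=F_{n+1}$. By~\eqref{eq:omd},
\[
\|\w_k-\w^*\|^2=\|\w_{k-1}-\w^*\|^2-2\eta\ip{\g_k}{\w_{k-\frac12}-\w^*}-2\eta^2\ip{\g_k}{\g_{k-1}}+\eta^2\|\g_k\|^2 .
\]
Taking expectations and using Assumption~\ref{a3}, we get
\begin{equation}\label{eq:step}
\frac{\E\|\w_k-\w^*\|^2-\E\|\w_{k-1}-\w^*\|^2}{\eta^2}\le\E\|F_k-\g_{k-1}\|^2-\E\|\g_{k-1}\|^2+\E\|\g_k-F_k\|^2 .
\end{equation}
For $k\ge2$,
\[
\|F_k-\g_{k-1}\|^2\le2L^2\|\w_{k-\frac12}-\w_{k-\frac32}\|^2+2\|\g_{k-1}-F_{k-1}\|^2 .
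\]
Also $\w_{k-\frac12}-\w_{k-\frac32}=-\eta(2\g_{k-1}-\g_{k-2})$, whose squared norm is at most $\eta^2(6\|\g_{k-1}\|^2+3\|\g_{k-2}\|^2)$. Therefore
\begin{equation}\label{eq:move}
L^2\sum_{k=2}^{n+1}\E\|\w_{k-\frac12}-\w_{k-\frac32}\|^2\le\mathcal G/4 .
\end{equation}
Summing~\eqref{eq:step} over $k=1,\dots,n+1$ yields $0\le37L^2R^2-\mathcal G/2+3\mathcal V$. Substituting $\mathcal V\le\mathcal G/12+S$ gives the bound on $\mathcal G$. Finally, $\E\|F_k\|^2\le\E\|\g_k\|^2$ by Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\sigma_t^2=\sigma^2/(Bt)$. The sampling, uplink and downlink errors are successive martingale differences, and the first two are conditionally independent across workers. Moreover, $\E\|\bv_k^{(m)}\|^2\le\E\|\g_k\|^2+\sigma_t^2$ and $\E\|\bq_k\|^2\le\E\|\g_k\|^2$. Theorem~\ref{thm:code} shows that all these moments are finite and that
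\[
\E\|\g_k-F_k\|^2\le\frac{\sigma_t^2}M+\frac{4(\E\|\g_k\|^2+\sigma_t^2)}{\delta Mt}+\frac{4\E\|\g_k\|^2}{\delta't}+\frac{\Delta^2}{2t}.
\]
The coefficient of $\E\|\g_k\|^2$ is at most $2/25<1/12$. Lemma~\ref{lem:omd} and $t\ge100$ show that $\mathcal G/n$ is at most the right side of~\eqref{eq:upper}. This proves~\eqref{eq:upper}.

For~\eqref{eq:rate}, take
\[
t=\Big\lceil\frac{100}{\delta'}+\frac{100}{\delta M}+\frac{\sigma\sqrt T}{LR\sqrt{BM}}+\Big(\frac{\sigma^2T}{\delta BML^2R^2}\Big)^{1/3}\Big\rceil,\qquad n=\Big\lfloor\frac T{3t}\Big\rfloor,\qquad\Delta^2=\frac{L^2R^2t}T .
\]
If $n\ge1$, every term of~\eqref{eq:upper} is $O(L^2R^2t/T)$. If $n=0$, return $\w_0$, for which $\|F(\w_0)\|^2\le L^2R^2\le3L^2R^2t/T$.

For the last claim, take
\begin{equation}\label{eq:param}
n=\lceil2400K^2\rceil,\qquad\Delta=\epsilon,\qquad t=\Big\lceil200\Big(\frac1{\delta'}+\frac1{\delta M}+\frac\nu M+\sqrt{\frac\nu{\delta M}}\Big)\Big\rceil .
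\end{equation}
Each term of~\eqref{eq:upper} is then at most $\epsilon^2/16$. For the local version, Lemma~\ref{lem:omd} applies with $S=n\sigma_t^2$, so the same $n$ and $t=1+\lceil200\nu\rceil$ suffice.

It remains to remove the term $1/(\delta M)$. If $1/(\delta M)\le\nu$, it is at most $\sqrt{\nu/(\delta M)}$. Otherwise $\nu\le\sqrt{\nu/(\delta M)}$, so $\Psi=1+\nu$ and the local version attains the bound. \qed

\subsection{Proof of Theorem~\ref{thm:hetero}}

The operator $F$ is $L$-Lipschitz by Jensen's inequality. Put $\w_{-\frac12}=\w_0=\w_{\frac12}$ and $Z_k=\frac1M\sum_m\E\|\bh_k^{(m)}-F^{(m)}(\w_{k-\frac12})\|^2$. Given the past, the vectors $\bh_k^{(m)}$ are independent with means $F^{(m)}(\w_{k-\frac12})$. Theorem~\ref{thm:code} and $4/(\delta t)\le0.04$ give
\[
Z_k\le\sigma_t^2+0.04\big(\sigma_t^2+2Z_{k-1}+2L^2\E\|\w_{k-\frac12}-\w_{k-\frac32}\|^2\big)+\frac{\Delta^2}{4t}.
\]
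Summing, using~\eqref{eq:move} and dividing by $0.92$, we obtain
\[
\sum_{k=1}^nZ_k\le0.09Z_0+0.03\,\mathcal G+n\big(1.15\sigma_t^2+0.275\Delta^2/t\big).
\]
In addition, $\E\|\g_k-F_k\|^2\le Z_k/M+0.04\,\E\|\g_k\|^2+\Delta^2/(4t)$. Hence Lemma~\ref{lem:omd} applies with $S=0.09Z_0/M+n(1.15\sigma_t^2/M+0.525\Delta^2/t)$, and $t\ge100$ gives the claim. \qed

\section{Proof of Lemma~\ref{lem:chain}}

Both constructions are nonnegative combinations of the gradients of the same convex functions. We fix $j$ and usually omit it from the notation. To prove Lipschitz bounds, we differentiate locally Lipschitz maps along a line traversed at unit speed. A dot denotes this derivative. It exists almost everywhere, and it vanishes almost everywhere on each level set of the map.

\subsection{The Tube}

Let $\tau=1/(4N)$ and $U=[u_1,\dots,u_j]$. Let $h(z)=\|z\|^2/2$ for $\|z\|\le1$, and $h(z)=\|z\|-1/2$ otherwise. Define the convex function
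\[
r(x)=\min_{\alpha\in[0,2]^j}\Big\{h(x-U\alpha)+\tau\sum_k\alpha_k\Big\}.
\]
For a minimizer $\alpha$, put $z=x-U\alpha$ and $p=p_j(x)=\nabla h(z)=z/\max\{1,\|z\|\}$. Minimizers are characterized by
\begin{equation}\label{eq:kkt}
\ip{\tau\mathbf 1-U^\top p}{\alpha'-\alpha}\ge0\qquad\text{for all }\alpha'\in[0,2]^j .
\end{equation}
Adding~\eqref{eq:kkt} for two points $x,x'$ gives $\ip{p-p'}{x-x'}\ge\ip{p-p'}{z-z'}$. The right side is at least $\|p-p'\|^2$, because $p$ is the projection of $z$ onto the unit ball. It equals $\frac12(\|z\|+\|z'\|)\|p-p'\|^2$ when $\|z\|,\|z'\|\ge1$. Thus $p$ is well defined and $1$-Lipschitz, and
\begin{equation}\label{eq:far}
\|p-p'\|\le\|x-x'\|/\rho\qquad\text{if }\|z\|,\|z'\|\ge\rho\ge1 .
\end{equation}
Convexity of $h$ and~\eqref{eq:kkt} give $r(x')\ge r(x)+\ip p{x'-x}$. Since $p$ is continuous, $\nabla r=p$.

Define the convex $1$-Lipschitz functions
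\[
b_0(x)=r(x)-1,\qquad b_k(x)=2-\ip x{u_k}\quad(1\le k\le j).
\]
For $\mu\in\R^{j+1}$, write $W(\mu)=\sum_{k=0}^j\mu_k\nabla b_k=\mu_0p-\sum_{k\ge1}\mu_ku_k$. We use four facts.

\medskip\noindent\textbf{(T1)} \emph{All $b_k(x^*)\le0$ when $j=N$.} Indeed, $r(x^*)\le2\tau N=1/2$.

\medskip\noindent\textbf{(T2)} \emph{Always $\|W(\mu)\|\le\sqrt2\|\mu\|$. If $\mu\ge0$ is supported on $\{k:b_k(x)>0\}$, then $\|W(\mu)\|^2\ge\frac34\|\mu\|^2$.}

The first bound is the triangle inequality. If $b_0>0$, then $h(z)>1/2$, so $\|p\|=1$. If $\ip p{u_k}>\tau$, then~\eqref{eq:kkt} forces $\alpha_k=2$, and $\ip z{u_k}>0$ gives $b_k<0$. Hence
\[
\|W(\mu)\|^2\ge\|\mu\|^2-2\tau\mu_0\sum_{k\ge1}\mu_k\ge(1-\tau\sqrt N)\|\mu\|^2 .
\]

\noindent\textbf{(T3)} \emph{If $x$ does not hit $u_j$, then $\max\{b_0,b_j\}\ge1$.}

Suppose $b_j<1$, and let $y=\Pi_{H_j}x$. Then $\|y\|\ge4\ip x{u_j}>4$. So $\|z\|\ge\|y-\ip y{u_j}u_j\|\ge\frac{\sqrt{15}}4\|y\|>3$, which gives $b_0>1$.

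\medskip\noindent\textbf{(T4)} \emph{If $|\ip{p_j(x)}{u_i}|\le\tau$ for all $i>j$, then $r(x)$ and $p(x)$ are the same at levels $j$ and $N$. If also $b_0<N$, then $b_i\ge3/2$ for all $i>j$.}

The vector $(\alpha,0)$ satisfies~\eqref{eq:kkt} at level $N$, which proves the first claim. If $b_0<N$, then $\|z\|\le r+1/2\le2N$. Hence $|\ip x{u_i}|=|\ip z{u_i}|\le2N\tau=1/2$.

\subsection{Construction (G)}

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. Define $\zeta,\psi,\omega$ by $\zeta(0)=\psi(3/2)=\omega(1)=0$ and
\[
\zeta'(s)=\min\{s_+,1\},\qquad\psi'(s)=(\min\{s,3-2s\})_+,\qquad\omega'(s)=(\min\{s-1,1,6-s\})_+ .
\]
Then $-\frac34\le\psi\le0$, $0\le\omega\le4$, and $\psi'+\omega'\ge\frac12$ on $[1,5]$. With $A_l=\sum_{i=0}^{l-1}(b_i)_+^2$, put
\[
\Phi(b)=25\zeta(b_0)+25\chi(b_0/N)\sum_{k=1}^j\psi(b_k)+\sum_{l=1}^j\omega(b_l)\chi(A_l).
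\]
Let $V_j(x)=\nabla_x[\Phi(b(x))]=W(\mu)$, where $\mu=\nabla\Phi(b(x))$.

\emph{The weights.} The $l$-th term of the last sum, and its gradient, vanish outside the open set $O_l=\{b_l>1,\ A_l<1\}$. These sets are disjoint. The only negative contribution to $\mu_k$ is $2(b_k)_+\sum_{l>k}\omega(b_l)\chi'(A_l)$. Its absolute value is at most $24(b_k)_+$, and it vanishes unless $b_k<1$ and $b_0<1$. In that case, the first two terms of $\Phi$ contribute $25(b_k)_+$. The derivative of the middle term in $b_0$ lies in $[0,57]$ and vanishes for $b_0\le1$. Therefore
\begin{equation}\label{eq:weights}
\begin{gathered}
\zeta'(b_0)\le\mu_0\le82,\qquad0\le\mu_k\le26\ \ (k\ge1),\qquad\mu_k=0\ \text{ if }b_k\le0\ \ (k\ge0),\\
\mu_k\ge\psi'(b_k)+\omega'(b_k)\chi(A_k)\qquad\text{if }k\ge1\text{ and }b_0<1 .
\end{gathered}
\end{equation}
In particular, $\|V_j\|\le82+26\sqrt N$. Note also that $V_j=25p$ when $b_0\ge N$.

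\emph{Property (i).} For $j=N$, convexity, (T1) and~\eqref{eq:weights} give
\[
\ip{V_N(x)}{x-x^*}\ge\sum_k\mu_k\big(b_k(x)-b_k(x^*)\big)\ge0 .
\]
We next check that $\nabla\Phi$ is $C$-Lipschitz. This is clear for the first term. The second derivatives of the middle term form a bounded diagonal block, a mixed block of norm $O(N^{-1/2})$, and one entry of size $O(1/N)$. On $O_l$ we have $\|\nabla A_l\|\le2$, and $\nabla A_l$ is $2$-Lipschitz. So the gradient of $\omega(b_l)\chi(A_l)$ has derivative $O(1)$ on $O_l$, and derivative zero almost everywhere on the rest of the line. Since the $O_l$ are disjoint, the last sum also has a $C$-Lipschitz gradient. Finally, $\|\dot b\|\le\sqrt2$ and $\|\dot V_j\|\le\sqrt2\|\dot\mu\|+\mu_0$, so every $V_j$ is $C$-Lipschitz.

\emph{Property (ii).} Suppose that $x$ does not hit $u_j$. By (T3), there is a first index $l$ with $b_l\ge1$. If $l=0$, then $\mu_0\ge1$. Otherwise $b_0<1$, so $\|z\|<5/2$ and $b_l=2-\alpha_l-\ip z{u_l}<5$. If $A_l\le1/2$, then~\eqref{eq:weights} gives $\mu_l\ge1/2$. If $A_l>1/2$, it gives $\sum_{i<l}\mu_i^2\ge A_l>1/2$. In all cases $\|\mu\|\ge1/2$, and (T2) yields $\|V_j(x)\|\ge\sqrt3/4>2/5$.

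Now assume also the hypothesis of (T4), and consider $\Phi$ at level $N$. The terms $l>j$ of the last sum have zero gradient, because $A_l\ge1$. So do the terms $k>j$ of the middle sum: either $b_0\ge N$ and $\chi,\chi'$ vanish, or $b_k\ge3/2$ and $\psi,\psi'$ vanish. Hence $V_N(x)=V_j(x)$.

\subsection{Construction (P)}

Let $a=\log(16(N+1)^{3/2})>2$. For $0\le k\le j$, put
\[
E_k=e^{a(b_k-1)},\qquad S_k=\sum_{i\le k}E_i,\qquad\mu_k=\min\{S_k,1\}-\min\{S_{k-1},1\},
\]
with $S_{-1}=0$. Thus at most one unit of weight is handed out, in the order $0,1,\dots,j$. With $W=W(\mu)$, define
\[
V_j=\min\{2S_j-1,1\}\frac W{\|W\|}\quad\text{if }S_j\ge\tfrac12,\qquad V_j=0\quad\text{otherwise}.
\]
To see that this is well defined, let $S_j\ge1/2$. Then $\|\mu\|\ge1/(2\sqrt{N+1})$. The indices with $b_k\le0$ carry total weight at most $(N+1)e^{-a}\le\|\mu\|/8$. Applying (T2) to the other indices gives
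\begin{equation}\label{eq:W}
\|W\|\ge\Big(\frac{\sqrt3}2\cdot\frac78-\frac18\Big)\|\mu\|\ge\frac{\|\mu\|}2>0 .
\end{equation}
Note that $V_j=p$ when $b_0\ge1$.

\emph{Lipschitz continuity.} The field is locally Lipschitz by~\eqref{eq:W}. Let $l$ be the first index with $S_l>1$, and put $l=j+1$ if there is none. Almost everywhere along a line, the following holds. For $k<l$, we have $\mu_k=E_k$ and $|\dot\mu_k|\le a\mu_k$. For $k>l$, we have $\dot\mu_k=0$. If $l\le j$, then
\[
|\dot\mu_l|=|\dot S_{l-1}|\le a\Big\|\sum_{k<l}\mu_k\nabla b_k\Big\|\le\sqrt2a\|\mu\| .
\]
Hence $\|\dot\mu\|\le\sqrt3a\|\mu\|$ and $\|\dot W\|\le\sqrt2\|\dot\mu\|+\mu_0\le3a\|\mu\|$. By~\eqref{eq:W}, the derivative of $W/\|W\|$ has norm at most $6a$ where $S_j\ge1/2$. The scalar factor has derivative at most $2a$. So $V_j$ is $8a$-Lipschitz.

\emph{Pseudomonotonicity.} Let $j=N$ and $\vartheta_k(x)=\mu_k(x)/E_k(x)$. Each vector $\vartheta(x)$ has the form $(1,\dots,1,s,0,\dots,0)$ with $s\in[0,1]$, so any two of them are comparable coordinatewise. For fixed $x$, the function $\Phi_x(y)=\sum_k\vartheta_k(x)E_k(y)$ is convex, and
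\[
\nabla\Phi_x(x)=aW(x),\qquad\Phi_x(x)=m(x):=\min\{S_N(x),1\}.
\]
Suppose for a contradiction that $\ip{V_N(y)}{x-y}\ge0$ and $\ip{V_N(x)}{y-x}>0$. The second inequality gives $S_N(y)\ge\Phi_x(y)>m(x)>1/2$. Hence $m(y)\ge m(x)$, and $V_N(y)$ is a positive multiple of $W(y)$. The first inequality now gives
\[
\Phi_y(x)\ge m(y)\ge m(x)=\Phi_x(x).
\]
By comparability and $E_k>0$, this implies $\vartheta(y)\ge\vartheta(x)$. Thus $m(y)=\Phi_y(y)\ge\Phi_x(y)>m(x)$. In particular $m(x)<1$, so $m(x)=S_N(x)\ge\Phi_y(x)\ge m(y)$, a contradiction.

By (T1), $S_N(x^*)\le(N+1)e^{-a}<1/2$, so $V_N(x^*)=0$. Pseudomonotonicity then gives the Minty inequality, and (i) is proved.

\emph{Property (ii).} If $x$ does not hit $u_j$, then $S_j\ge1$ by (T3), so $\|V_j(x)\|=1$. Under the hypothesis of (T4), the weights $\mu_0,\dots,\mu_j$ are the same at level $N$, and all later weights vanish. Hence $V_N(x)=V_j(x)$.

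\subsection{Property (iii)}

Write $f(x;u)$ for $V_j(x)$ when $u_j=u$, in either construction.

Suppose that $\ip xu=\ip x{u'}$. The two minimization problems defining $r$ are then the same problem in $\alpha$. So $\alpha$, $\|z\|$, $b$, $\mu$ and $\|W\|$ can be taken equal, and the two vectors $W$ differ by
\[
\Big(\frac{\mu_0\alpha_j}{\max\{1,\|z\|\}}+\mu_j\Big)(u-u').
\]
By~\eqref{eq:weights} and~\eqref{eq:W}, the second line of~\eqref{eq:dep} holds with constant $190$ in (G) and $6$ in (P).

Now let $u,u'$ be arbitrary. In (P), $\|f(x;u)-f(x;u')\|\le2$. In (G), replacing $u$ by $u'$ changes $b_0$ by at most $4$ and leaves $b_1,\dots,b_{j-1}$ unchanged. The vector $\nabla\Phi$ depends on $b_j$ only through its projection onto $[0,6]$. So $\mu$ changes by $O(1)$ in norm. Since $\mu_0$ and $\mu_j$ are bounded, $f$ also changes by $O(1)$.

Finally, let $O$ be a planar rotation inside $H_j$ with $Ou=u'$ and $\|O-I\|=\|u-u'\|$. Both constructions commute with rotations, so $f(x;u')=Of(O^\top x;u)$. Therefore
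\[
\|f(x;u')-f(x;u)\|\le\|u-u'\|\sup\|V_j\|+\|f(O^\top x;u)-f(x;u)\| .
\]
If $\|x\|\le4N$, the last term is at most $4N\Lambda\|u-u'\|$. Otherwise, both $x$ and $O^\top x$ have $\|z\|\ge\|x\|-2\sqrt N\ge\|x\|/2>2N$, and hence $b_0\ge N$. There $f$ equals $25p$ or $p$, and~\eqref{eq:far} bounds the last term by $50\|u-u'\|$. This gives $\Gamma=CN\Lambda$. \qed

\section{Proof of Lemma~\ref{lem:hidden}}

We use two facts about a uniform unit vector $u$ in a space of dimension $d_H\ge d/2+1$. The first is the spherical cap bound~\cite{ball}: for $\|v\|\le1$ and $s>0$,
\begin{equation}\label{eq:cap}
\Pr(|\ip vu|>s)\le2e^{-d_Hs^2/2}\le2e^{-ds^2/4}.
\end{equation}
The second is the logarithmic Sobolev inequality on the sphere~\cite{mw}: for positive Lipschitz $\varphi$,
\begin{equation}\label{eq:lsi}
\E\Big[\varphi\log\frac{\varphi}{\E\varphi}\Big]\le\frac1{2(d_H-1)}\E\frac{\|\nabla\varphi\|^2}\varphi\le\frac1d\,\E\frac{\|\nabla\varphi\|^2}\varphi .
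\end{equation}
In this section, all gradients are taken in $u$ along the sphere.

Fix the seed. By~\eqref{eq:cap}, a query that is independent of $u$ hits it with probability at most $2e^{-d/64}$. A union bound settles the case $t=0$. So let $t\ge1$, which implies $\nu>0$, and put
\[
\gamma=\frac d{400},\qquad J=\frac{tB\lambda^2}{\varsigma^2}=\frac{9\lambda^2dt}\nu .
\]
For small $c_0$, the inequality $t\le c_0\nu$ gives $J\le\gamma/2$. Depending on which term attains the maximum in $\Psi_0$, one of the following also holds.
\begin{enumerate}
\item[(a)] The term is $\nu/M$, and $MJ\le\gamma/2$.
\item[(b)] The term is $1/\delta'$, and $2^{\delta'dt}\le e^\gamma$.
\item[(c)] The term is $\sqrt{\nu/(\delta M)}$, and both $6JMt\delta\le\gamma/8$ and $2^{\delta dt}\le e^{\gamma/2}$.
\end{enumerate}
The last inequality holds because $\nu/M\le\sqrt{\nu/(\delta M)}$ implies $\sqrt{\nu/(\delta M)}\le1/\delta$. The downlink budget is used only in case (b). That case cannot occur when $\delta'=1$, since $t\ge1$.

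\subsection{Isolated Runs}

Let $\pi$ be the list of all uplink messages in the first $t$ rounds. Let $Y_m$ be the samples of worker $m$ in these rounds, and $D_m$ the messages it receives. Then $D_m$ is a function of $\pi$, and $(D_m,Y_m)$ determines the queries of worker $m$ through round $t+1$.

In the \emph{isolated run} with a fixed list $D$, worker $m$ receives $D$ regardless of what it sends. Its samples have a density $q_{m,D,u}$. This is a product of $tB$ Gaussian densities with means $f(x_i;u)$, where $x_i$ is a function of $D$ and the earlier samples. If the two runs use the same noise, the real and isolated runs of worker $m$ coincide on the event $D_m=D$.

For a fixed value of $\pi$, let $\mathcal A_m$ be the event that the isolated run with $D_m(\pi)$ sends the messages that $\pi$ assigns to worker $m$. Let $P_m=P_m(\pi,u)$ be its probability. By induction on the rounds, the real transcript equals $\pi$ exactly when all $\mathcal A_m$ occur. These events are independent given $u$, so
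\begin{equation}\label{eq:product}
P(\pi\mid u)=\prod_mP_m(\pi,u).
\end{equation}
Moreover, given $(\pi,u)$, the law of $Y_m$ is its isolated law conditioned on $\mathcal A_m$. The densities $q_{m,D,u}$ are positive, so each $P_m(\pi,\cdot)$ is either identically zero or everywhere positive. We discard transcripts of probability zero.

\subsection{Information in the Transcript}

Let $\bar P(\pi)=\E_uP(\pi\mid u)$ and $\mathcal I=\log(P(\pi\mid u)/\bar P(\pi))$. We claim that
\begin{equation}\label{eq:info}
\E\,\mathcal I\le6JMt\delta .
\end{equation}

Consider an isolated run, and let $Z_i$ be the standard Gaussian noise in its $i$-th answer. By~\eqref{eq:dep}, the difference quotients of $q_{m,D,u}$ in $u$ are bounded by $q_{m,D,u}\,C'\exp(C'\sum_i\|Z_i\|)$, for a finite $C'$ that does not depend on $u$. This bound is integrable, so the probability of every event is Lipschitz in $u$. By the theorems of Rademacher and Fubini, for almost every $u$ the Jacobians $\mathsf D_i$ of $f(x_i;\cdot)$ at $u$ exist almost surely, and no nonzero $\Pi_Hx_i$ is parallel to $u$. There are finitely many pairs $(m,\pi)$, so we may fix a $u$ that has these properties for all of them. Dominated convergence gives
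\[
\nabla\log P_m=\E[X\mid\mathcal A_m],\qquad X=\varsigma^{-1}\sum_i\mathsf D_i^\top Z_i .
\]

Write $\mathsf D_i=\mathsf D_i'+\mathsf D_i''$, where $\mathsf D_i'$ is $\mathsf D_i$ composed with the projection onto the tangent directions orthogonal to $x_i$. Each such direction is tangent to a curve on which $\ip{x_i}{\cdot}$ is constant. So~\eqref{eq:dep} gives $\|\mathsf D_i'\|\le\lambda$. The remainder $\mathsf D_i''$ has rank at most one and norm at most $\Gamma$. Split $X=X'+X''$ accordingly.

For every tangent vector $v$, successive conditioning gives $\E e^{\ip v{X'}}\le e^{J\|v\|^2/2}$. By Jensen's inequality, $P_m\exp\ip v{\E[X'\mid\mathcal A_m]}\le e^{J\|v\|^2/2}$. Optimizing over $v$ yields
\[
\|\E[X'\mid\mathcal A_m]\|^2\le2J\log(1/P_m).
\]
The vector $\E[X''\mid\mathcal A_m]$ is the conditional mean, given $\pi$, of the corresponding sum in the real run. That sum is a martingale with second moment at most $tB\Gamma^2/\varsigma^2\le J\Gamma^2$. Averaging over $\pi\sim P(\cdot\mid u)$, we get
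\begin{equation}\label{eq:one}
\E\|\nabla\log P_m\|^2\le4J\,\E\log(1/P_m)+2J\Gamma^2 .
\end{equation}

Order the messages in $\pi$ by round and then by worker. Let $P_{m,i}$ be the probability that the first $i$ messages of the isolated run agree with $\pi$. By the argument for~\eqref{eq:product}, $P_{m,i}/P_{m,i-1}$ is the conditional probability of the $i$-th message of worker $m$, given $u$ and all preceding messages. Conditional probabilities sum to one, so the vectors $\nabla\log(P_{m,i}/P_{m,i-1})$ are martingale differences. Hence the vectors $\nabla\log P_m$ of different workers are orthogonal in $L^2$. By~\eqref{eq:product} and~\eqref{eq:one},
\[
\E\|\nabla\log P(\pi\mid u)\|^2\le4J\,\E\log\frac1{P(\pi\mid u)}+2MJ\Gamma^2\le6JMt\delta d .
\]
Here we used that $\pi$ takes at most $2^{Mt\delta d}$ values and that $\Gamma^2\le\delta d$. Applying~\eqref{eq:lsi} to each function $P(\pi\mid\cdot)$ and summing over $\pi$ proves~\eqref{eq:info}.

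\subsection{Change of Measure}

Fix a unit vector $u^\circ\in H$. In the real run, put
\[
\ell_m=\log\frac{q_{m,D_m,u}(Y_m)}{q_{m,D_m,u^\circ}(Y_m)} .
\]
Each sample multiplies $e^{\ell_m}$ by a factor whose conditional mean is $\exp(\|f(x;u)-f(x;u^\circ)\|^2/\varsigma^2)\le e^{\lambda^2/\varsigma^2}$. Thus $\E e^{\ell_m}\le e^J$ and $\E e^{\sum_m\ell_m}\le e^{MJ}$. In particular, $\Pr(\ell_m>\gamma)\le e^{-\gamma/2}$.

In each case below, we choose data that determine the queries of worker $m$. We also choose a reference law under which these data are independent of the uniform vector $u$. We show that on a good event, the real joint law of $u$ and the data has density at most $e^{3\gamma}$ with respect to the reference law. The probability that the good event occurs and worker $m$ hits $u$ is then at most
\[
e^{3\gamma}\cdot2B(t+1)e^{-d/64}\le2B(t+1)e^{-\gamma}.
\]

\emph{Case (a).} The data are all samples of all workers. Under the reference law, the protocol is run with $u^\circ$. The density is $e^{\sum_m\ell_m}$, which exceeds $e^\gamma$ with probability at most $e^{-\gamma/2}$.

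\emph{Case (b).} The data are $(D_m,Y_m)$. Under the reference law, $D$ is uniform on its at most $2^{\delta'dt}$ values and $Y\sim q_{m,D,u^\circ}$. Given $u$, the real density at $(D,Y)$ is at most $q_{m,D,u}(Y)$, by the coupling with the isolated run. The ratio is therefore at most $e^{\gamma+\ell_m}$, and the good event is $\{\ell_m\le\gamma\}$.

\emph{Case (c).} The data are $(\pi,Y_m)$. Under the reference law, $\pi\sim\bar P$ and $Y\sim q_{m,D_m(\pi),u^\circ}$. Given $u$, the real density is at most $q_{m,D_m,u}(Y)\prod_{m'\ne m}P_{m'}$. The ratio is therefore at most $e^{\mathcal I+\ell_m}/P_m$. The good event is that $\mathcal I$, $\ell_m$ and $\log(1/P_m)$ are all at most $\gamma$.

Since $\E(-\mathcal I)_+\le\E e^{-\mathcal I}\le1$, inequality~\eqref{eq:info} gives $\Pr(\mathcal I>\gamma)\le(\gamma/8+1)/\gamma\le1/4$. This event is the same for all workers. Next, fix the messages of worker $m$. The sum of $\prod_{m'\ne m}P_{m'}$ over the other messages is at most one, because this product is the transcript law when worker $m$ follows a fixed script. Hence $\E[1/P_m]\le2^{\delta dt}\le e^{\gamma/2}$, and $\Pr(1/P_m>e^\gamma)\le e^{-\gamma/2}$.

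\medskip
In all three cases, the probability that some worker hits $u$ is at most
\[
\tfrac14+M\big(2e^{-\gamma/2}+2B(t+1)e^{-\gamma}\big).
\]
This is at most $1/2$ when $C_0$ is large enough. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Translate so that $\w_0=0$. Take $N=\lfloor c_1K^2\rfloor$ in case (G) and $N=\lfloor c_1K^2/\log^2K\rfloor$ in case (P). We choose the absolute constant $c_1$ so small that $6\Lambda\sqrt N\le K$. Since $K\ge C$, we have $N\ge18$. Draw a uniformly random orthonormal frame $u_1,\dots,u_N$, and put
\[
F(\w)=3\epsilon\,V_N\Big(\frac{L\w}{3\epsilon\Lambda}\Big),\qquad F(\w;\xi)=F(\w)+\xi,\qquad\xi\sim\mathcal N\Big(0,\frac{\sigma^2}dI_d\Big).
\]
By Lemma~\ref{lem:chain}(i), $F$ is $L$-Lipschitz and has a Minty solution of norm $6\epsilon\Lambda\sqrt N/L\le R$. It also has the additional properties stated in the theorem. After rescaling, the protocol queries $V_N$ with noise $\mathcal N(0,\varsigma^2I_d)$, where $\varsigma^2=B\nu/(9d)$.

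Since $\Gamma=O(K^2)$, the assumption on $d$ ensures the hypotheses of Lemma~\ref{lem:hidden} for every $H_j$. The integer $t$ of that lemma satisfies $c_0\Psi/6\le t+1\le2\Psi$. It therefore suffices to treat $T\le(N-1)(t+1)/4$.

\emph{An auxiliary run.} Use the same frame, seed and noise as in the real run, and keep a counter $j$ that equals $1$ in the first round. In each later round, look at the chosen queries, and increase $j$ by one if $j<N$ and some query hits $u_j$. In every round, then answer all queries using $V_j$. Extend the protocol beyond round $T$ by queries at the origin. \emph{Stage $j$} consists of the rounds answered using $V_j$.

Condition on $u_1,\dots,u_{j-1}$ and on the history up to the choice of the first queries of stage $j$. This history has not used the later vectors, so $u_j$ is uniform on the unit sphere of $H_j$. The continuation is a $(\delta,\delta')$-protocol with oracle $V_j$ until the stage ends. By Lemma~\ref{lem:chain}(iii) and Lemma~\ref{lem:hidden}, the stage lasts at least $t+1$ rounds with conditional probability at least $1/2$.

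Call a stage \emph{long} if it lasts at least $t+1$ rounds or never starts. The number of long stages among the first $N-1$ stochastically dominates a $\mathrm{Bin}(N-1,\frac12)$ variable. By Hoeffding's inequality, it is at least $(N-1)/4$ except with probability $e^{-(N-1)/8}\le1/8$. In that case, the counter is still below $N$ in round $T$.

\emph{Comparison with the real run.} Consider the following events in the first $T$ rounds of the auxiliary run.
\begin{enumerate}
\item A query $x$ in some stage $j$ has $|\ip{p_j(x)}{u_i}|>1/(4N)$ for some $i>j$.
\item A query in the first round of some stage $j$ hits $u_j$.
\item The counter is below $N$ in round $T$, and the output hits $u_N$.
\end{enumerate}
For the first event, condition on $u_1,\dots,u_j$ and on the history up to the query. Then $p_j(x)$ is fixed, and $u_i$ is uniform on the sphere of $H_{j+1}$. For the second event, use the conditioning at the start of stage $j$. For the third, condition on $u_1,\dots,u_{N-1}$ and the whole history through round $T$, which leaves $u_N$ uniform on the sphere of $H_N$. By~\eqref{eq:cap}, the probability that any of these events occurs is at most
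\[
2(N+1)(MBT+1)\,e^{-d/(64N^2)}\le\tfrac18 .
\]

So with probability at least $3/4$, the counter stays below $N$ and none of the three events occurs. Then no query in any stage $j$ hits $u_j$, and Lemma~\ref{lem:chain}(ii) gives $V_j(x)=V_N(x)$ for every query. By induction on the rounds, the two runs coincide. Their common output does not hit $u_N$, so $\|F(\hat\w)\|\ge3\epsilon\cdot\frac25$. This probability is an average over frames, so the same bound holds for some fixed frame.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, apply Theorem~\ref{thm:upper} with the compressors of Theorem~\ref{thm:net}. Replacing $\delta,\delta'$ by $\delta/12,\delta'/12$ changes $\Psi$ by at most a constant factor. By Markov's inequality, the output is $\epsilon$-stationary with probability at least $3/4$.

The local version sends nothing, so it remains to bound the integers $\iota$ in Algorithm~\ref{alg}. With the parameters~\eqref{eq:param}, we have $\mathcal G\le n\epsilon^2/4$. Every encoded vector therefore has second moment at most $(n+\nu)\epsilon^2$. By Theorem~\ref{thm:code} and $\Delta=\epsilon$, the sum of $\E\iota^2$ over all messages is at most
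\[
A=nt(M+1)\Big(\frac{48(n+\nu)}{\min\{\delta,\delta'\}}+1\Big).
\]
With probability at least $3/4$, all integers satisfy $|\iota|\le2\sqrt A$. Replace any larger integer by zero. Each integer then takes $O(\log(dKM(2+\nu)))$ bits, because $1/\delta,1/\delta'\le d$. By Theorem~\ref{thm:net} and the assumption on $d$, all messages fit their budgets. The resulting $(\delta,\delta')$-protocol succeeds with probability at least $1/2$.
\end{proof}

\end{document}
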